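# Pair Exchanges for $\ell_2$-Regularized Sparse Logistic Regression and Their Condition-Number-Free Guarantees on Walk-Summable Gaussian Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees that compare a computed sparse classifier with the best one usually deteriorate when the features are strongly correlated or the ridge parameter is small. We remove both dependences for Gaussian features with an unknown walk-summable covariance. This class contains first-order autoregressive processes, trees, one-factor models, totally positive laws and Gaussian free fields on arbitrary graphs. Given $n\le p$ samples of $p$ features, a polynomial-time method that exchanges two features at a time returns a classifier with $O(s)$ nonzeros. Up to any prescribed tolerance, its objective is at most the larger of the optimal $s$-sparse value and $O(s\ln p\ln n/n)$. With high probability this holds simultaneously for all labels and all ridge parameters, with absolute constants. If the labels follow a logistic model with bounded signal, the ridge is small, $n\gtrsim s\ln p\ln n$ and a minimum-signal condition holds, a pruning stage finds the support of the exact global minimizer. For sparse linear regression on the same features, the method attains prediction error $O(\sigma^2s\ln p/n)$ from $O(s\ln p)$ samples.

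## 1 Introduction

Logistic regression fits labels $y_i\in\{0,1\}$ to samples $x_i\in\mathbb R^p$, $i=1,\dots,n$, through the loss
$$
\ell(z):=\frac1n\sum_{i=1}^n\big(\varphi(\langle x_i,z\rangle)-y_i\langle x_i,z\rangle\big),\qquad \varphi(t):=\ln(1+e^t).
$$
When $p$ exceeds $n$, one looks for a classifier that uses few features. Such features are often neighbouring genetic markers, pixels or time points. They are then strongly correlated, and the optimization problem is badly conditioned.

### 1.1 Sparse logistic regression

We study the sparse logistic regression (SLR) model of [2],
$$
f_s^*:=\min\ f(z):=\ell(z)+\frac\lambda2\|z\|^2,\quad\text{s.t. }\|z\|_0\le s,\tag{1.1}
$$
where $\lambda>0$. Wang, Xiu and Zhou [1] proposed a Newton method that seeks a $\tau$-stationary point of (1.1), that is, a fixed point of the hard-thresholded gradient step of length $\tau$. They showed that such a point is globally optimal if $\tau>1/\lambda$. Their convergence analysis, however, needs $\tau\lesssim\lambda^2/L^3$, where $L$ is the smoothness constant of $f$. It therefore gives no comparison between the computed value and $f_s^*$.

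Their experiments use $\lambda=10^{-5}/n$ and include autoregressive features with correlation up to $1/2$, where correlation is reported to matter little. This raises the question addressed here. Can a polynomial-time method compete with $f_s^*$ uniformly as the correlation tends to one and $\lambda$ tends to zero?

### 1.2 Methods of solving SLR

**Regularization methods.** Fast rates for $\ell_1$-penalized estimators rest on restricted eigenvalue conditions [3]. For linear regression, Kelner, Koehler, Meka and Rohatgi removed these conditions in several cases:

- a given dependency graph of small treewidth [4];
- a known covariance with few outlying eigenvalues, through dictionaries in which sparse predictors have small $\ell_1$-norm [5];
- an unknown covariance with $h$ latent factors, from $O((s^2+h)\ln p)$ samples [6].

The closest result to ours is that of Kelner, Koehler, Meka and Moitra [7]. It needs no condition number when the *joint* law of the features and the response is a walk-summable Gaussian. This restricts the regression vector, and it can fail even for independent features.

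**Greedy methods.** Forward selection, hard thresholding and local search reach the value $f_s^*$ after the sparsity level is enlarged by a factor that grows with the restricted condition number [8–11]. A conditional lower bound shows that this dependence cannot be removed in general [12]. Exact subset selection is known for least squares with exponentially decaying covariances on a line [13]. For isotropic Gaussian features and well-specified binary responses, hard thresholding has been analysed at all signal strengths [14]. Exchange-based optimality conditions appear in [15, 16], and forward–backward selection in [17]. The exchange operation used below is thus classical, and our contribution is its analysis.

### 1.3 Our contributions

C1) We give a sufficient condition for reaching $f_s^*$ that applies to general strongly convex objectives. Suppose the curvature is within a factor $\kappa$ of some walk-summable matrix, which may be unknown and arbitrarily ill-conditioned. Then any support of size at least $900\kappa^2s$ that no pair exchange improves has value at most $f_s^*$ (Theorem 2.7). Neither $\tau$-stationarity with $\tau\le1/L$ nor single exchanges have this property.

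C2) Sparse linear regression on walk-summable Gaussian features is solvable in polynomial time at the rate $\sigma^2s\ln p/n$, for every $s$-sparse regression vector (Corollary 3.4). Unlike [4], we need neither the graph nor small treewidth. Unlike [7], we assume walk-summability of the features only. For one latent factor, the $s^2$ in [6] becomes $s$.

C3) For (1.1) with such features and $n\le p$, we reach $\max\{f_s^*,O(s\ln p\ln n/n)\}$ with $O(s)$ nonzeros (Theorem 4.4). The constants do not depend on the covariance, the labels, $\lambda$ or the norm of the minimizer. With at most $s$ nonzeros and $n\gtrsim s\ln p\ln n$, we obtain a constant fraction of the optimal decrease.

C4) Under a logistic model with bounded signal, a small ridge, the same sample size and a minimum-signal condition, we identify the support of the unique global minimizer of (1.1) (Theorem 4.5).

To the best of our knowledge, C2) and C3) are the first guarantees of this kind for the whole walk-summable class.

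### 1.4 Organization and notation

Section 2 develops the optimality condition. Section 3 presents the method and its convergence. Section 4 treats (1.1) on Gaussian data, and Section 5 concludes.

For $M\succ0$, write $\|z\|_M^2:=z^TMz$. The diagonal part of $M$ is $\operatorname{diag}(M)$, and $e_j$ is the $j$th coordinate vector. For $\alpha\subseteq[p]$, let
$$
V(\alpha):=\min\{f(z):\operatorname{supp}(z)\subseteq\alpha\},\qquad
\mathcal N(\alpha):=\{\alpha':|\alpha'|=|\alpha|,\ |\alpha'\setminus\alpha|\le2\}.
$$
A point attaining $V(\alpha)$ is called a *minimizer on $\alpha$*. Its gradient vanishes on $\alpha$. We put $\psi(t):=\min\{t,t^2\}$ for $t\ge0$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

## 2 Optimality

In this section and the next, $f$ is any differentiable convex function for which the minima under discussion are attained.

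**Definition 2.1.** A symmetric matrix has *factor width two* if it is a finite sum $\sum_a d_ad_a^T$ with $\|d_a\|_0\le2$. A matrix $M\succ0$ is *walk-summable* if $M^{-1}$ has factor width two. A matrix $\Sigma$ is *$\kappa$-walk-summable* if $M\preceq\Sigma\preceq\kappa M$ for some walk-summable $M$.

This agrees with the usual notion for Gaussian graphical models [18, 19]. Every $\Sigma\succ0$ is $\kappa$-walk-summable with $\kappa$ equal to its condition number. The following covariances have $\kappa=1$, whatever their condition number.

- *Trees.* If $x_j=a_jx_{\pi(j)}+\sigma_j\xi_j$ along a rooted forest, with independent standard normal $\xi_j$, the inverse covariance is $\sum_j\sigma_j^{-2}(e_j-a_je_{\pi(j)})(e_j-a_je_{\pi(j)})^T$. Here $a_j=0$ at roots. This includes the autoregressive data of [1] for every correlation below one.
- *Inverses of diagonally dominant matrices, and their diagonal rescalings.* These include Gaussian free fields on all weighted graphs. They also include the totally positive Gaussian laws, whose inverse covariance has nonpositive off-diagonal entries.
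- *Marginals of the above*, by the next lemma. Examples are latent trees and one-factor models.

A matrix $\Theta$ of factor width two satisfies
$$
\Theta\preceq2\operatorname{diag}(\Theta),\tag{2.1}
$$
since each summand does. Its principal submatrices also have factor width two. The following closure properties are known, and we include a short proof.

**Lemma 2.2.** If $M$ is walk-summable, then so are its principal submatrices and $aM+\lambda I$ for $a,\lambda>0$.

**Proof** Minimizing a positive definite quadratic form of factor width two over one coordinate $t$ preserves factor width two. Indeed, the terms containing $t$ are $(c_at-l_a)^2$, where each $l_a$ involves at most one other coordinate, and
$$
\min_t\sum_a(c_at-l_a)^2=\frac{\sum_{a<b}(c_al_b-c_bl_a)^2}{\sum_ac_a^2}.
$$
Now $x_J^T(M_{JJ})^{-1}x_J$ is the minimum of $x^TM^{-1}x$ over the coordinates outside $J$. Likewise,
$$
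x^T(aM+\lambda I)^{-1}x=\min_u\big\{u^TM^{-1}u/a+\|x-u\|^2/\lambda\big\}.\qquad\square
$$

The next lemma says that one pair captures its share of any descent direction. For Laplacians, the trace identity in its proof is Foster's theorem on effective resistances [20].

**Lemma 2.3 (Insertion).** Let $M$ be walk-summable, let $\alpha$ and $T\ne\emptyset$ be disjoint, and let $g_\alpha=0$. Let $\Delta\neq0$ be supported in $\alpha\cup T$. Then there are $\gamma\subseteq T$ with $|\gamma|\le2$ and $d$ supported in $\alpha\cup\gamma$ such that
$$
\|d\|_M=1,\qquad\langle g,d\rangle^2\ge\frac{\langle g,\Delta\rangle^2}{|T|\,\|\Delta\|_M^2}.
$$

**Proof** Put $J:=\alpha\cup T$, $\Theta:=(M_{JJ})^{-1}$ and $K:=(\Theta_{TT})^{-1}$. Then $K$ is the Schur complement of $M_{\alpha\alpha}$ in $M_{JJ}$, so
$$
\|v\|_K^2=\min\{\|d\|_M^2:\ \operatorname{supp}(d)\subseteq J,\ d_T=v\}.\tag{2.2}
$$
By Lemma 2.2, $K^{-1}=\sum_ad_ad_a^T$ with $1\le\|d_a\|_0\le2$. Hence
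$$
\sum_a\|d_a\|_K^2=\operatorname{tr}(KK^{-1})=|T|,\qquad
\sum_a\langle g_T,d_a\rangle^2=g_T^TK^{-1}g_T\ge\frac{\langle g,\Delta\rangle^2}{\|\Delta\|_M^2}.
$$
The inequality follows from Cauchy–Schwarz, because $\langle g,\Delta\rangle=\langle g_T,\Delta_T\rangle$ and $\|\Delta_T\|_K\le\|\Delta\|_M$. Choose $a$ maximizing $\langle g_T,d_a\rangle^2/\|d_a\|_K^2$, extend $d_a$ by (2.2), and normalize. $\square$

The second lemma says that a vector close to a much sparser one has a coordinate that is cheap to remove.

**Lemma 2.4 (Deletion).** Let $M$ be walk-summable, and let $z$ and $w$ be supported in $\alpha$ and $S$, respectively. Put $T:=S\setminus\alpha$ and $E:=\alpha\setminus S$, and suppose $|E|>4|T|$. Then there are $j\in E$ and $h$ supported in $\alpha$ such that
$$
(z+h)_j=0,\qquad\|h\|_M^2\le\frac{4\|z-w\|_M^2}{|E|-4|T|}.
$$

**Proof** Put $J:=\alpha\cup T$ and $\Theta:=(M_{JJ})^{-1}$. Lemma 2.2 and (2.1) give $M_{JJ}\succeq\frac12\operatorname{diag}(\Theta)^{-1}$, and therefore
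$$
\sum_{j\in E}z_j^2/\Theta_{jj}\le2\|z-w\|_M^2.\tag{2.3}
$$
Next, $\Theta':=(M_{\alpha\alpha})^{-1}=\Theta_{\alpha\alpha}-Q$, where $Q:=\Theta_{\alpha T}(\Theta_{TT})^{-1}\Theta_{T\alpha}$, and $Q=0$ if $T=\emptyset$. This matrix has rank at most $|T|$ and satisfies $0\preceq Q\preceq\Theta_{\alpha\alpha}\preceq2\operatorname{diag}(\Theta_{\alpha\alpha})$. Hence $\sum_{j\in\alpha}Q_{jj}/\Theta_{jj}\le2|T|$.

It follows that $\Theta'_{jj}\ge\Theta_{jj}/2$ for all but at most $4|T|$ indices. By (2.3), some $j\in E$ has
$$
z_j^2/\Theta'_{jj}\le4\|z-w\|_M^2/(|E|-4|T|).
$$
Take $h_\alpha:=-z_j\Theta'e_j/\Theta'_{jj}$. Then $h_j=-z_j$ and $\|h\|_M^2=z_j^2/\Theta'_{jj}$. $\square$

We now combine the two lemmas. The matrix $M$ below may depend on the current point, which is essential in Section 4.

**Proposition 2.5.** Let $z$ be a minimizer on $\alpha$, let $g:=\nabla f(z)$, and let $w$ have support $S$ with $|S|\le s$. Suppose a walk-summable $M$ and a number $\kappa\ge1$ satisfy
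$$
f(z+u)\le f(z)+\langle g,u\rangle+\frac\kappa2\|u\|_M^2\quad\text{whenever }\operatorname{supp}(u)\subseteq\alpha\cup S,\tag{2.4}
$$
$$
\Psi:=-\langle g,w\rangle\ge\frac12\|w-z\|_M^2.\tag{2.5}
$$

i) There is $\gamma$ with $|\gamma|\le2$ and $V(\alpha\cup\gamma)\le V(\alpha)-\Psi/(4\kappa s)$.

ii) If $|\alpha|\ge900\kappa^2s$, there is $\alpha'\in\mathcal N(\alpha)$ with $V(\alpha')\le V(\alpha)-\Psi/(24\kappa s)$.

**Proof** We may assume $\Psi>0$. Then $T:=S\setminus\alpha$ is nonempty. The vector $\Delta:=w-z$ satisfies $\langle g,\Delta\rangle=-\Psi$ and $\|\Delta\|_M^2\le2\Psi$.

i) Lemma 2.3 gives $d$ with $\langle g,d\rangle^2\ge\Psi/(2s)$. Apply (2.4) with $u=-\langle g,d\rangle d/\kappa$.

ii) Let $q:=|\alpha|-5s-1\ge894\kappa^2s$. Apply Lemma 2.4 to $z$ on $\alpha$, obtaining $j$ and $h^1$. Apply it again to $z+h^1$ on $\alpha\setminus\{j\}$, obtaining $l$ and $h^2$. Then $j,l\notin S$ and
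$$
\|h^1\|_M\le\frac{2\|\Delta\|_M}{\sqrt q}\le0.1\|\Delta\|_M,\qquad\|h^2\|_M\le\frac{2.2\|\Delta\|_M}{\sqrt q}.
$$
For $h:=h^1+h^2$, these bounds give
$$
\|h\|_M^2\le36\Psi/q,\qquad\|\Delta-h\|_M^2\le3\Psi.
$$
The point $z+h$ is supported in $\beta:=\alpha\setminus\{j,l\}$, and $\langle g,h\rangle=0$. Apply Lemma 2.3 to $\beta$, $T$ and $\Delta-h$. It gives $d$ supported in $\beta\cup\gamma$ with $\|d\|_M=1$ and $\langle g,d\rangle^2\ge\Psi/(3s)$. With $t:=-\langle g,d\rangle/(2\kappa)$, (2.4) yields
$$
f(z+h+td)-f(z)\le t\langle g,d\rangle+\kappa t^2+\kappa\|h\|_M^2
\le-\frac{\Psi}{12\kappa s}+\frac{36\kappa\Psi}{q}\le-\frac{\Psi}{24\kappa s}.
$$
Finally, $\beta\cup\gamma$ is contained in a member of $\mathcal N(\alpha)$. $\square$

**Definition 2.6.** A point is *pair-stationary at level $m$* if it is a minimizer on a set $\alpha$ with $|\alpha|=m$, and $V(\alpha)\le V(\alpha')$ for all $\alpha'\in\mathcal N(\alpha)$.

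Every global minimizer at sparsity level $m$ is pair-stationary. The next theorem is a converse at a proportionally smaller level.

**Theorem 2.7.** Let $900\kappa^2s\le m\le p$. Suppose some walk-summable $M$ satisfies
$$
\frac12\|z'-z\|_M^2\le f(z')-f(z)-\langle\nabla f(z),z'-z\rangle\le\frac\kappa2\|z'-z\|_M^2\tag{2.6}
$$
whenever $|\operatorname{supp}(z)\cup\operatorname{supp}(z')|\le m+s$. Then every $\alpha$ with $|\alpha|=m$ and $V(\alpha)>f_s^*$ satisfies
$$
\min_{\alpha'\in\mathcal N(\alpha)}V(\alpha')\le V(\alpha)-\frac{V(\alpha)-f_s^*}{24\kappa s}.
$$
In particular, every pair-stationary point at level $m$ has value at most $f_s^*$.

**Proof** Let $z$ be the minimizer on $\alpha$, and let $w$ attain $f_s^*$. Since $\langle g,z\rangle=0$, (2.6) gives
$$
-\langle g,w\rangle\ge V(\alpha)-f_s^*+\tfrac12\|w-z\|_M^2.
$$
Apply Proposition 2.5 ii). $\square$

**Remark 2.8.** Two features of this result are necessary.

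i) *Pairs are needed.* Let $0<a<1$ and $\rho:=1-a^2$. Let $M$ equal the identity except that $M_{12}=M_{21}=\rho$. Take
$$
f(z)=\tfrac12\|z-v\|_M^2,\qquad v=(t,-t,a,\dots,a)^T,\quad t=1/(\sqrt2a).
$$
Then (2.6) holds with $\kappa=1$. On any nonempty $\alpha\subseteq\{3,\dots,p\}$, the minimizer has all nonzero entries equal to $a$, and its gradient entries have magnitude at most $a$. It is thus $\tau$-stationary at level $|\alpha|$ for all $\tau\le1$. No single exchange improves it, since a deletion costs $a^2/2$ and an insertion gains at most $a^2/2$. Yet its value is at least $1/2$, whereas $f_2^*\le pa^2/2\to0$ as $a\to0$.

ii) *The problem at level $s$ remains NP-hard when $\kappa=1$.* Let $A$ be the adjacency matrix of a graph, and put $M:=I+A/(4p)$. The rows of $M^{-1}-I$ have $\ell_1$-norm at most $1/3$, so $M$ is walk-summable. For $f(z)=\frac12\|z\|_M^2-\mathbf 1^Tz$ and $|\alpha|=s$, we have $V(\alpha)=-s/2$ if $\alpha$ is independent. Otherwise, the bound $(1+t)^{-1}\le1-t+2t^2$ for $|t|\le1/2$ gives $V(\alpha)\ge-s/2+1/(8p)$.

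## 3 Convergence Analysis

### 3.1 The framework

Theorem 2.7 suggests repeating the best pair exchange. The resulting method does not use $M$.

> **Algorithm 1 (PEX: pair exchange method).**
> 1. Choose $m\le p$, $\varepsilon>0$ and any $\alpha^0$ with $|\alpha^0|=m$. Set $z^0:=0$ and $k:=0$.
> 2. For each $\alpha\in\mathcal N(\alpha^k)$, compute a point supported in $\alpha$ whose value is at most $V(\alpha)+\varepsilon/m$.
> 3. Let $z^{k+1}$ be the computed point of smallest value, and let $\alpha^{k+1}$ be its index set.
> 4. Set $k:=k+1$ and return to step 2.

**Remark 3.1.** An iteration solves $O(m^2p^2)$ convex problems in $m$ variables. For least squares these are linear systems. For (1.1), their minimizers lie in the ball of radius $\sqrt{2\ln2/\lambda}$. The ellipsoid method [21] therefore solves each one in time polynomial in $n$, $m$ and the logarithms of $1/\varepsilon$, $1/\lambda$ and the data magnitude. Conditioning enters the running time only through these logarithms. In practice, Newton's method is the natural inner solver.

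### 3.2 Global linear convergence

**Lemma 3.2.** Suppose every $\alpha$ with $|\alpha|=m$ and $V(\alpha)>F$ has a neighbour $\alpha'\in\mathcal N(\alpha)$ with $V(\alpha')\le V(\alpha)-(V(\alpha)-F)/m$. Then
$$
f(z^k)\le F+e^{-k/m}\max\{f(0)-F,0\}+\varepsilon.
$$

**Proof** Put $\Gamma_k:=\max\{f(z^k)-F,0\}$. Since $V(\alpha^k)\le f(z^k)$ and $\alpha^k\in\mathcal N(\alpha^k)$, we have $\Gamma_{k+1}\le(1-1/m)\Gamma_k+\varepsilon/m$. Iterate this inequality. $\square$

As $24\kappa s\le m$, Theorem 2.7 and Lemma 3.2 give the following.

**Theorem 3.3 (Global convergence).** Under the assumptions of Theorem 2.7,
$$
f(z^k)\le f_s^*+e^{-k/m}(f(0)-f_s^*)+\varepsilon.
$$

**Corollary 3.4 (Linear regression).** Let the rows of $X$ be i.i.d. $N(0,\Sigma)$, with $\Sigma$ $\kappa$-walk-summable. Let $y=Xz^*+\sigma\xi$, where $\|z^*\|_0\le s$ and $\xi\sim N(0,I_n)$ is independent of $X$. Suppose $3600\kappa^2s\le m\le p$ and $n\ge Cm\ln p$. Run PEX on $f(z)=\|Xz-y\|^2/(2n)$. With probability at least $1-C/p$, for all $k\ge m\ln(f(0)/\varepsilon)$,
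$$
\|z^k-z^*\|_\Sigma^2\le C\Big(\frac{\sigma^2m\ln p}{n}+\varepsilon\Big).
$$

**Proof** Use the Gaussian singular value and $\chi^2$ tail bounds [22], with a union bound over supports. With the stated probability, all $u$ with $\|u\|_0\le2m$ satisfy
$$
\tfrac23\|u\|_\Sigma^2\le\|Xu\|^2/n\le\tfrac43\|u\|_\Sigma^2,\qquad|\langle\xi,Xu\rangle|\le C\sqrt{m\ln p}\,\|Xu\|.
$$
Thus (2.6) holds with constant $2\kappa$, and Theorem 3.3 gives $f(z^k)\le f(z^*)+2\varepsilon$. For $u=z^k-z^*$, this reads $\|Xu\|^2\le2\sigma\langle\xi,Xu\rangle+4n\varepsilon$, and the claim follows. $\square$

## 4 Gaussian Data

We return to (1.1). Condition (2.6) is not sufficient here, since the curvature of $\ell$ vanishes as the classifier grows. We therefore apply Proposition 2.5 in a metric that changes with the current point.

Throughout, $3\le n\le p$, the $x_i$ are i.i.d. $N(0,\Sigma)$ with $\Sigma\succ0$, and
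$$
\eta:=\frac{m\ln p\,\ln n}{n}.
$$
Write $\mathbb P$ for the law of one sample $x$, and $\mathbb P_n$ for the empirical measure and its averages. Vectors are called *jointly sparse* if the union of their supports has at most $2m$ elements.

### 4.1 Curvature estimates

**Lemma 4.1.** With probability at least $1-1/p$, the following hold.

i) Every intersection $Q$ of at most three halfspaces with jointly sparse normals satisfies
$$
\mathbb P_n(Q)\le2\mathbb P(Q)+Cm\ln p/n,\qquad\mathbb P(Q)\le2\mathbb P_n(Q)+Cm\ln p/n.
$$

ii) For all $I\subseteq[n]$ and $\|u\|_0\le2m$,
$$
\sum_{i\in I}\langle x_i,u\rangle^2\le C(|I|\ln n+m\ln p)\|u\|_\Sigma^2.
$$

**Proof** i) By Sauer's lemma, these sets cut out at most $\mathcal S:=p^{2m}(2n+1)^{3(2m+1)}$ subsets of any $2n$ points. The relative deviation inequalities of Vapnik and Chervonenkis [23, Theorem 5.1] state that each of
$$
\sup_Q\frac{\mathbb P(Q)-\mathbb P_n(Q)}{\sqrt{\mathbb P(Q)}},\qquad\sup_Q\frac{\mathbb P_n(Q)-\mathbb P(Q)}{\sqrt{\mathbb P_n(Q)}}
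$$
exceeds $t$ with probability at most $4\mathcal Se^{-nt^2/4}$. Take $t^2=Cm\ln p/n$.

ii) For fixed $I$ and a fixed support $J$, the matrix with rows $\Sigma_{JJ}^{-1/2}(x_i)_J$, $i\in I$, is standard Gaussian. Its norm exceeds $\sqrt{|I|}+\sqrt{|J|}+t$ with probability at most $e^{-t^2/2}$. Take $t^2=C(|I|\ln n+m\ln p)$ and a union bound. $\square$

We work on this event from now on. It involves neither the labels nor $\lambda$. The remainder
$$
D(z,u):=\ell(z+u)-\ell(z)-\langle\nabla\ell(z),u\rangle
$$
is also independent of the labels. The next lemma shows that its radial and transverse parts have different scales, as is familiar from the dense Gaussian model [24].

**Lemma 4.2.** Let $z,u$ be jointly sparse, $R:=\|z\|_\Sigma$ and $r:=1+R$. Write $z=Rv_1$ and $u=av_1+bv_2$, where $v_1,v_2$ are jointly sparse and $\Sigma$-orthonormal. Put $N:=|a|/r+|b|$. Then:

i) $\mathbb P_ne^{-|\langle x,z\rangle|/2}\le C(1/r+\eta)$ and $\ell(z)\ge c/r-C\eta$;

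ii) $D(z,u)\le C(1/r+\eta)\|u\|_\Sigma^2$;

iii) $D(z,u)\ge c\,\psi(N)/r$, provided $r\eta\le c$.

**Proof** The variables $G_k:=\langle x,v_k\rangle$ are independent standard normals. Put $A:=RG_1$ and $U:=aG_1+bG_2$. Then $D(z,u)=\mathbb P_n\mathcal B$, where
$$
\mathcal B:=\varphi(A+U)-\varphi(A)-\varphi'(A)U.
$$

i) For $\omega>0$,
$$
\mathbb P(|A|\le\omega)\le\frac{1+\omega}{r},\qquad e^{-|A|/2}=\frac12\int_0^\infty\mathbf 1\{|A|\le\omega\}e^{-\omega/2}d\omega.\tag{4.1}
$$
Lemma 4.1 i) gives the first claim. For the second, $\mathbb P(|A|\le1)\ge c/r$, and every sample with $|A|\le1$ has loss at least $\ln(1+1/e)$.

ii) Since $0\le\varphi'\le1$ and $\varphi''(t)\le\min\{1/4,e^{-|t|}\}$,
$$
\mathcal B\le U^2e^{-|A|/2}+\psi(|U|)\,\mathbf 1\{|A|\le2|U|\}.\tag{4.2}
$$
Let $Q$ be a slab $\{|A|\le\omega\}$ or the wedge $\{|A|\le2|U|\}$, and let $\chi(t)$ be $t^2$ or $\psi(t)$. We claim that
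$$
\mathbb P_n[\chi(|U|)\mathbf 1_Q]\le2\,\mathbb E[\chi(|U|)\mathbf 1_Q]+C\eta\|u\|_\Sigma^2.\tag{4.3}
$$
Put $t_0:=\|u\|_\Sigma\sqrt{2\ln n}$. By Lemma 4.1 i), at most $Cm\ln p$ samples have $|U|>t_0$. By Lemma 4.1 ii), they contribute at most $C\eta\|u\|_\Sigma^2$. The other samples contribute at most
$$
\int_0^{t_0}\chi'(t)\,\mathbb P_n(Q\cap\{|U|>t\})\,dt.
$$
The set in this integral is a disjoint union of two sets covered by Lemma 4.1 i). Since $\chi(t_0)\le t_0^2$, (4.3) follows.

For slabs, $\mathbb E[U^2\mathbf 1_Q]\le\|u\|_\Sigma^2(1+\omega)/r$. For the wedge, use polar coordinates $(G_1,G_2)=\varrho(\cos\vartheta,\sin\vartheta)$. We have $|U|\le\varrho\|u\|_\Sigma$, so the wedge forces $R|\cos\vartheta|\le2\|u\|_\Sigma$. Hence
$$
\mathbb E[\psi(|U|)\mathbf 1_Q]\le\min\{1,C/R\}\,\|u\|_\Sigma^2\le C\|u\|_\Sigma^2/r.
$$
Combining (4.1)–(4.3) proves ii).

iii) If $|A|\le1$, then $\varphi''(A+t)\ge ce^{-|t|}$, and so $\mathcal B\ge c\psi(|U|)$. Let $\varsigma_1,\varsigma_2\in\{\pm1\}$ be signs of $a,b$. On the set
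$$
Q:=\{1/(2r)\le\varsigma_1G_1\le1/r,\ \varsigma_2G_2\ge1\},
$$
we have $|A|\le1$ and $U\ge N/2$. Moreover, $\mathbb P(Q)\ge c/r$. Lemma 4.1 i) then gives $\mathbb P_n(Q)\ge c/r$ when $r\eta$ is small enough. $\square$

### 4.2 Arbitrary labels

The bounds in Lemma 4.2 ii) and iii) do not match in the radial direction. We overcome this by rescaling the competitor, which does not change its support.

**Lemma 4.3.** There is an absolute constant $C_1$ with the following property, for all labels and all $\lambda>0$. Let $z,z'$ be jointly sparse, put $g:=\nabla f(z)$, and suppose
$$
\langle g,z\rangle=0,\qquad f(z)\ge C_1\eta,\qquad\Gamma:=f(z)-f(z')\ge0.
$$
Put $r:=1+\|z\|_\Sigma$ and $H:=\Sigma/r+\lambda I$. Then $r\eta\le1$, and there is $t>0$ such that
$$
-\langle g,tz'\rangle\ge c\big(\|tz'-z\|_H^2+\Gamma\big).\tag{4.4}
$$

**Proof** Use the notation of Lemma 4.2 with $u:=z'-z$. Since $\varphi(A)-A\varphi'(A)\le2e^{-|A|/2}$,
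$$
f(z)=f(z)-\langle g,z\rangle=\mathbb P_n[\varphi(A)-A\varphi'(A)]-\frac\lambda2\|z\|^2\le C(1/r+\eta).
$$
For large $C_1$, this forces $r\eta$ to be at most one and small enough for Lemma 4.2 iii). It also gives
$$
f(z),\quad f(z'),\quad\Gamma,\quad\lambda\|z\|^2\ \le\ C/r.\tag{4.5}
$$
Next,
$$
-\langle g,z'\rangle=\Gamma+D(z,u)+\frac\lambda2\|u\|^2\ge\Gamma+\frac{c\,\psi(N)}r+\frac\lambda2\|u\|^2.
$$
From $tz'-z=tu+(t-1)z$ and (4.5),
$$
\lambda\|tz'-z\|^2\le2t^2\lambda\|u\|^2+C(t-1)^2/r.
$$
It therefore suffices to find $t>0$ with
$$
t\le C,\qquad\|tz'-z\|_\Sigma^2+(t-1)^2\le Ct\psi(N),\qquad\max\{t,\,t\psi(N)\}\ge c.\tag{4.6}
$$
The last condition, together with $\Gamma\le C/r$, produces the term $\Gamma$ in (4.4). Note that $\|u\|_\Sigma\le rN$.

*Case $N\le1/4$.* If $R\le1$, take $t=1$, for which $\|u\|_\Sigma^2\le4N^2$. If $R>1$, then $|a|\le2RN\le R/2$. Take $t=R/(R+a)\in[2/3,2]$. Then $tz'-z=tbv_2$ and $|t-1|\le4N$, so (4.6) holds.

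*Case $N>1/4$.* Here $\psi(N)\ge N/4$, so it is enough to arrange
$$
t\le C,\qquad tN\ge c,\qquad\|tz'-z\|_\Sigma\le C.
$$
Let $R':=\|z'\|_\Sigma$. Lemma 4.2 i) at $z'$, (4.5) and $\eta\le1/r$ imply $1+R'\ge cr$. Hence there is an absolute $R_0\ge1$ such that $R'\ge cR$ whenever $R>R_0$.

If $R\le R_0$, take $t=1/(4N)$. Then $\|tz'-z\|_\Sigma\le r/4+R\le C$.

If $R>R_0$, take $t=R/R'\le C$. Let $\theta$ be the $\Sigma$-angle between $z$ and $z'$. The set $\{\langle x,z\rangle>0>\langle x,z'\rangle\}$ has probability $\theta/(2\pi)$. Each sample in it has loss at least $\ln2$ under one of the two classifiers. By Lemma 4.1 i) and (4.5), $\theta\le C/r$, and so $\|tz'-z\|_\Sigma\le R\theta\le C$.

It remains to bound $tN$ for this choice. If $R'\le2R$, then $tN\ge1/8$. Otherwise $rN\ge\|u\|_\Sigma\ge R'/2$, and $tN\ge R/(2r)\ge1/4$. $\square$

We can now state the main result for (1.1).

**Theorem 4.4 (Arbitrary labels and ridge parameter).** Let $\Sigma$ be $\kappa$-walk-summable. There are absolute constants $C_0,C_1,c$ such that each of the following holds with probability at least $1-1/p$, simultaneously for all $y\in\{0,1\}^n$, $\lambda>0$ and $\varepsilon\in(0,1)$.

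i) If $C_0\kappa^2s\le m\le p$ and $k\ge m\ln(1/\varepsilon)$, then PEX satisfies $\|z^k\|_0\le m$ and
$$
f(z^k)\le\max\Big\{f_s^*,\ C_1\frac{m\ln p\ln n}{n}\Big\}+2\varepsilon.
$$
Every pair-stationary point at level $m$ satisfies this bound with $\varepsilon=0$.

ii) Let $s\ge2$ and $n\ge C_0s\ln p\ln n$. Starting from the empty set, insert the best set of at most two indices $\lfloor s/2\rfloor$ times, solving each subproblem to accuracy $\varepsilon/s$. The resulting point $z$ is feasible for (1.1), and
$$
f(0)-f(z)\ge\frac c\kappa\big(f(0)-f_s^*\big)-\varepsilon.
$$

**Proof** i) Put $F:=\max\{f_s^*,C_1\eta\}$. Let $|\alpha|\le m$ and $V(\alpha)>F$. Let $z$ be the minimizer on $\alpha$, and let $z'$ attain $f_s^*$. Lemma 4.3 applies and gives $w:=tz'$.

Choose a walk-summable $M_0$ with $M_0\preceq\Sigma\preceq\kappa M_0$. Set $M:=c'(M_0/r+\lambda I)$ for a small absolute $c'>0$. By Lemma 2.2, $M$ is walk-summable, and
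$$
M\preceq c'H\preceq\kappa M.
$$
Thus (4.4) gives (2.5), and also $\Psi\ge c(V(\alpha)-F)$. Since $r\eta\le1$, Lemma 4.2 ii) gives
$$
f(z+u)-f(z)-\langle g,u\rangle\le C\|u\|_H^2
$$
for $u$ supported in $\alpha\cup\operatorname{supp}(w)$. This is (2.4) with $C\kappa$ in place of $\kappa$.

If $|\alpha|=m$ and $C_0$ is large, Proposition 2.5 ii) now provides an exchange that decreases $V$ by at least
$$
c(V(\alpha)-F)/(\kappa s)\ge(V(\alpha)-F)/m.
$$
This proves the claim on pair-stationary points. Lemma 3.2 and $f(0)=\ln2$ prove the claim on PEX.

ii) Verify (2.4) and (2.5) in the same way with $m=s$, and use Proposition 2.5 i). Each insertion multiplies $\max\{f-F,0\}$ by at most $1-c/(\kappa s)$, up to an additive error $\varepsilon/s$. After $\lfloor s/2\rfloor\ge s/3$ insertions,
$$
f(0)-f(z)\ge(c/\kappa)(f(0)-F)-\varepsilon.
$$
For large $C_0$ we have $C_1\eta\le f(0)/2$, so $f(0)-F\ge(f(0)-f_s^*)/2$. $\square$

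### 4.3 Labels from the logistic model

To return to exactly $s$ features, we add a forward–backward stage in the spirit of [17]. For $\nu>0$, put $V_\nu(\alpha):=V(\alpha)+\nu|\alpha|$.

> **Pruning stage.** Start from the last index set of PEX. A move inserts at most two indices or deletes one. Compute the values of $V$ from above with error at most $\nu/4$. Make any move that decreases the computed value of $V_\nu$ by at least $\nu/2$, and stop when there is none.

Each move decreases $V_\nu$ by at least $\nu/4$, so there are at most $4(m+1/\nu)$ moves. At termination,
$$
V(\alpha\cup\gamma)\ge V(\alpha)-3\nu\quad(|\gamma|\le2),\qquad V(\alpha\setminus\{j\})\ge V(\alpha)+\nu/4\quad(j\in\alpha).\tag{4.7}
$$

In the rest of this section, constants may depend on the signal bound $B$.

**Theorem 4.5 (Exact solution).** Let $\Sigma$ be walk-summable, and put $\Theta:=\Sigma^{-1}$. Let the pairs $(x_i,y_i)$ be i.i.d. with $\Pr(y_i=1\mid x_i)=\varphi'(\langle x_i,z^*\rangle)$, where $z^*$ has support $S$, $|S|=s\ge1$ and $\|z^*\|_\Sigma\le B$. Suppose
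$$
0<\lambda\le\lambda_{\min}(\Sigma_{SS})/n,\qquad n\ge Cs\ln p\ln n.
$$
Run PEX with $m=\lceil C_0s\rceil$ and $\varepsilon=1/(2n)$ for $k\ge m\ln(2n)$ iterations. With probability at least $1-C/p$, the following hold.

i) $\|z^k-z^*\|_\Sigma^2\le Cs\ln p/n$.

ii) If $(z_j^*)^2\ge C_3\Theta_{jj}\ln p/n$ for all $j\in S$, then (1.1) has a unique global minimizer, and its support is $S$. The pruning stage with $\nu=C_2\ln p/n$ returns $S$.

Here $1/\Theta_{jj}$ is the variance of feature $j$ given the other features.

**Proof** Put $\delta^2:=\ln p/n$ and $H:=\Sigma+\lambda I$, which is walk-summable. We choose $C_2$ first, then $C_3$, and finally the constant in the sample size.

Invoke Lemma 4.1 also with $3m$ in place of $m$. Let $\|z\|_\Sigma\le B+1$, and let the supports of $z$ and $u$ have at most $6m$ elements in total. Lemma 4.2 and the inequality $\psi(\sqrt{a^2+b^2})\le\psi(a)+b^2$ give
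$$
c\,\psi(\|u\|_H)\le f(z+u)-f(z)-\langle\nabla f(z),u\rangle\le C\|u\|_H^2.\tag{4.8}
$$
The same holds for $\ell$, with $\Sigma$ in place of $H$.

i) The variable $(\varphi'(\langle x,z^*\rangle)-y)\langle x,u\rangle$ is centered and dominated by $|\langle x,u\rangle|$, hence sub-Gaussian. Also $\lambda\|z^*\|^2\le B^2/n$. Nets of unit spheres and a union bound therefore give, with probability at least $1-C/p$,
$$
\begin{aligned}
|\langle\nabla f(z^*),u\rangle|&\le C\delta\sqrt{\|u\|_0}\,\|u\|_H&&\text{for all }u,\\
|\langle\nabla\ell(z^*),u\rangle|&\le C\sqrt{(s+\ln p)/n}\,\|u\|_\Sigma&&\text{if }\operatorname{supp}(u)\subseteq S.
\end{aligned}\tag{4.9}
$$
Since $m\delta^2$ is small, (4.8) and (4.9) imply that, for $\|z\|_0\le5m$,
$$
f(z)-f(z^*)\ge c\,\psi(\|z-z^*\|_H)-C\delta^2(\|z\|_0+s).\tag{4.10}
$$
By Lemma 4.2 i), $f(z^*)\ge C_1\eta$. Theorem 4.4 then gives $f(z^k)\le f(z^*)+1/n$, and (4.10) proves i).

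ii) Let $z^\circ$ be the minimizer of $f$ on $S$, and put $g^\circ:=\nabla f(z^\circ)$. By (4.10), $\|z^\circ-z^*\|_H\le1$.

*Step 1: the entries of $z^\circ$ are large.* By (4.8) and (4.9), $\ell$ has a unique minimizer $\hat z$ on $S$, and
$$
\|\hat z-z^*\|_\Sigma^2\le C(s+\ln p)/n.
$$
Write $\hat z=\theta z^*+\zeta$, with $\zeta$ $\Sigma$-orthogonal to $z^*$. We use the invariance argument of [25]. After whitening, the law of the data on $S$ is invariant under orthogonal maps that fix the signal. Hence the whitened $\zeta$ has a uniformly distributed direction in a space of dimension $s-1$. Since $((\Sigma_{SS})^{-1})_{jj}\le\Theta_{jj}$, concentration on the sphere gives, with probability at least $1-C/p$,
$$
\zeta_j^2\le C\Theta_{jj}\|\zeta\|_\Sigma^2\min\{1,\ln p/s\}\le C\Theta_{jj}\delta^2\qquad(j\in S).
$$
By (2.1), $\|z^*\|_\Sigma^2\ge C_3s\delta^2/2$. Thus $|\theta-1|\le1/4$ for large $C_3$.

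On $S$ we have $\nabla f(\hat z)=\lambda\hat z$, and $\lambda\|\hat z\|^2\le C/n$. So (4.8) gives $\|z^\circ-\hat z\|_H^2\le C/n$, and hence $(z_j^\circ-\hat z_j)^2\le C\Theta_{jj}/n$. Altogether, $|z_j^\circ|\ge|z_j^*|/2$ on $S$. Using (2.1) again, every $z$ supported in a set $\alpha$ satisfies
$$
\|z-z^\circ\|_H^2\ge\frac12\sum_{j\in S\setminus\alpha}\frac{(z_j^\circ)^2}{\Theta_{jj}}\ge\frac{C_3}8\,\delta^2\,|S\setminus\alpha|.\tag{4.11}
$$

*Step 2: the gradient at $z^\circ$ is small.* We claim that, with probability at least $1-C/p$,
$$
|\langle g^\circ,u\rangle|\le C\delta\sqrt{|\operatorname{supp}(u)\setminus S|}\ \|u\|_H\quad\text{for all }u.\tag{4.12}
$$
Put $E:=\operatorname{supp}(u)\setminus S$. If $E$ is empty, the left side vanishes. Otherwise, regress the remaining features on $x_S$ and write
$$
\langle x,u\rangle=\langle x,u'\rangle+\langle\tilde x_E,u_E\rangle.
$$
Here $u'$ is supported in $S$, and the residual vector $\tilde x$ is independent of $(x_S,y)$. Both summands have variance at most $\|u\|_\Sigma^2$. With $\xi_i:=\varphi'(\langle x_i,z^\circ\rangle)-y_i$, the identity $g_S^\circ=0$ gives
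$$
\langle g^\circ,u\rangle=\frac1n\sum_i\xi_i\langle(\tilde x_i)_E,u_E\rangle+\lambda\langle z^\circ,u-u'\rangle.
$$
The last term has magnitude at most $C\|u\|_H/\sqrt n$, by the bound on $\lambda$.

Now condition on the labels and the features in $S$. For fixed $E$, the supremum of the first term over unit-variance $\langle\tilde x_E,u_E\rangle$ is $\|\xi\|/n$ times a $\chi_{|E|}$ variable. Since $\|\xi\|\le\sqrt n$, a union bound over $E$ proves (4.12).

*Step 3: $z^\circ$ solves (1.1).* Let $z$ be feasible with support $\alpha\ne S$. Then $T:=S\setminus\alpha$ is nonempty and $|\alpha\setminus S|\le|T|$. By (4.8) and (4.12),
$$
f(z)-f(z^\circ)\ge c\,\psi(\|z-z^\circ\|_H)-C\delta\sqrt{|T|}\,\|z-z^\circ\|_H.
$$
This is positive by (4.11), since $C_3$ is large and $s\delta^2$ is small. Together with strong convexity on $S$, this shows that $z^\circ$ is the unique global minimizer.

*Step 4: pruning returns $S$.* Throughout the stage, $V_\nu(\alpha)\le f(z^*)+1/n+\nu m$. Let $z$ be the minimizer on the current set $\alpha$. If $|\alpha|\le5m$ and $C_2$ is large, (4.10) gives
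$$
\nu|\alpha|/2+c\,\psi(\|z-z^*\|_H)\le2\nu m.
$$
A move adds at most two indices. By induction, $|\alpha|\le4m$ and $\|z-z^*\|_H\le1$ at all times.

At termination, put $T:=S\setminus\alpha$, $E:=\alpha\setminus S$, $g:=\nabla f(z)$ and $\Delta:=z^\circ-z$. As $\|\Delta\|_H\le2$, (4.8) and (4.12) give
$$
-\langle g,\Delta\rangle=\langle g^\circ-g,\Delta\rangle-\langle g^\circ,\Delta\rangle\ge c\|\Delta\|_H^2-C\delta\sqrt{|E|}\,\|\Delta\|_H.
$$
Lemma 2.3, the upper bound in (4.8) and the first part of (4.7) give $|\langle g,\Delta\rangle|\le C\sqrt{\nu|T|}\,\|\Delta\|_H$. Therefore
$$
\|\Delta\|_H^2\le C(\nu|T|+\delta^2|E|).
$$
Similarly, Lemma 2.4 and the second part of (4.7) give
$$
\nu(|E|-4|T|)\le C\|\Delta\|_H^2.
$$
Since $\nu=C_2\delta^2$ with $C_2$ large, these two inequalities imply $|E|\le C|T|$ and $\|\Delta\|_H^2\le CC_2\delta^2|T|$. For large $C_3$, (4.11) forces $T=\emptyset$, and then $E=\emptyset$. $\square$

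## 5 Conclusion

For walk-summable Gaussian features, exchanging two indices at a time removes the condition number from the comparison with the best $s$-sparse classifier. Pairs capture every sparse descent direction, and any sufficiently oversized support near a sparse competitor contains indices that are cheap to delete. Rescaling the competitor then removes the dependence on $\lambda$ and on the labels.

For arbitrary labels, Theorem 4.4 i) enlarges the sparsity level by a constant factor and gives no guarantee below the level $s\ln p\ln n/n$. The constants have not been optimized, and we make no claim about practical speed. It remains open whether this floor can be removed, and whether the scan over all pairs of features can be avoided.

## References

[1] R. Wang, N. Xiu, S. Zhou, An extended Newton-type algorithm for $\ell_2$-regularized sparse logistic regression and its efficiency for classifying large-scale datasets, arXiv:1901.02768.

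[2] S. Bahmani, B. Raj, P. Boufounos, Greedy sparsity-constrained optimization, J. Mach. Learn. Res. 14 (2013).

[3] S. Negahban, P. Ravikumar, M. Wainwright, B. Yu, A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers, Statist. Sci. 27 (2012).

[4] J. Kelner, F. Koehler, R. Meka, D. Rohatgi, On the power of preconditioning in sparse linear regression, FOCS, 2021.

[5] J. Kelner, F. Koehler, R. Meka, D. Rohatgi, Feature adaptation for sparse linear regression, NeurIPS, 2023.

[6] J. Kelner, F. Koehler, R. Meka, D. Rohatgi, Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps, arXiv:2402.15409.

[7] J. Kelner, F. Koehler, R. Meka, A. Moitra, Learning some popular Gaussian graphical models without condition number bounds, NeurIPS, 2020.

[8] S. Shalev-Shwartz, N. Srebro, T. Zhang, Trading accuracy for sparsity in optimization problems with sparsity constraints, SIAM J. Optim. 20 (2010).

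[9] P. Jain, A. Tewari, P. Kar, On iterative hard thresholding methods for high-dimensional M-estimation, NeurIPS, 2014.

[10] E. Elenberg, R. Khanna, A. Dimakis, S. Negahban, Restricted strong convexity implies weak submodularity, Ann. Statist. 46 (2018).

[11] K. Axiotis, M. Sviridenko, Sparse convex optimization via adaptively regularized hard thresholding, J. Mach. Learn. Res. 22 (2021).

[12] H. Lin, V. Mirrokni, D. Woodruff, The condition-number barrier in sparse least squares, arXiv:2608.02588.

[13] A. Das, D. Kempe, Algorithms for subset selection in linear regression, STOC, 2008.

[14] N. Matsumoto, A. Mazumdar, Learning sparse generalized linear models with binary outcomes via iterative hard thresholding, COLT, 2025.

[15] A. Beck, Y. Eldar, Sparsity constrained nonlinear optimization: optimality conditions and algorithms, SIAM J. Optim. 23 (2013).

[16] H. Hazimeh, R. Mazumder, Fast best subset selection: coordinate descent and local combinatorial optimization algorithms, Oper. Res. 68 (2020).

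[17] T. Zhang, Adaptive forward-backward greedy algorithm for learning sparse representations, IEEE Trans. Inf. Theory 57 (2011).

[18] D. Malioutov, J. Johnson, A. Willsky, Walk-sums and belief propagation in Gaussian graphical models, J. Mach. Learn. Res. 7 (2006).

[19] E. Boman, D. Chen, O. Parekh, S. Toledo, On factor width and symmetric H-matrices, Linear Algebra Appl. 405 (2005).

[20] R. Foster, The average impedance of an electrical network, in: Contributions to Applied Mechanics (Reissner Anniversary Volume), 1949.

[21] M. Grötschel, L. Lovász, A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, 1988.

[22] R. Vershynin, High-Dimensional Probability, Cambridge University Press, 2018.

[23] S. Boucheron, O. Bousquet, G. Lugosi, Theory of classification: a survey of some recent advances, ESAIM Probab. Stat. 9 (2005).

[24] H. Chardon, M. Lerasle, J. Mourtada, Finite-sample performance of the maximum likelihood estimator in logistic regression, arXiv:2411.02137.

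[25] Q. Zhao, P. Sur, E. Candès, The asymptotic distribution of the MLE in high-dimensional logistic models: arbitrary covariance, arXiv:2001.09351.
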